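# A Sharp Timescale Threshold for Measurement-based Resource Allocation with Demand-Side Adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the measurement-based resource manager of Chasparis, resources are updated with step-size $\epsilon$ and operation-levels with step-size $\epsilon\mu$. Its global convergence theorem allows the ratio $\mu$ to grow arbitrarily slowly as $\epsilon\downarrow0$. We show that this is not enough, and we find the exact requirement. We consider fixed demands, $C^2$ utilities that are concave in the operation-level, a fixed filter gain and a small uniform dither. We add a safeguard that acts only at endpoints and at nearly vanishing denominators. With exact measurements, the fraction of time spent near fair and efficient allocations tends to one for every instance if and only if $\epsilon\mu^2\to\infty$. When $\epsilon\mu^2$ stays bounded, two identical tasks can oscillate forever and be unfair at almost all steps, although their limiting differential equation is globally exponentially stable. Without the safeguard, the same oscillation lasts for $e^{\Omega(\mu)}/\epsilon$ steps with high probability. For power-law parameters we also determine the critical exponent of the measurement noise.

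## 1. Introduction

A resource manager that has no model of its tasks must rely on measurements of their performance. In the scheme of Chasparis [1], these measurements drive two updates. A slow update moves resources towards the tasks that perform poorly. A fast update tunes the operation-level of each task, estimating the slope of its utility by a quotient of two filtered differences.

The analysis in [1, Theorem 6.1] treats the fast update as if it had already converged. It assumes that the ratio $\mu$ of the step-sizes tends to infinity, at no particular rate, and the simulations in [1] use $\mu=\epsilon^{-1/20}$. This paper asks how much separation is needed.

The answer is that $\mu$ must grow faster than $\epsilon^{-1/2}$. The quotient attributes every change in performance to the task's own last moves, including changes caused by the resource update. If that update is lowering the utility, both directions appear harmful and the task keeps reversing its steps. The misattributed change has order $1/\mu$, while one step has order $\epsilon\mu$. When the former dominates, the task can lock at an operation-level far from its maximizer. We use such locks to build a permanent oscillation, and we prove convergence when they are too weak to hold.

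Section 2 reviews earlier work and lists the results. Sections 3 and 4 describe the problem and the dynamics. Section 5 proves convergence above the threshold, and Section 6 constructs the matching example. Section 7 treats measurement noise, and Section 8 concludes.

*Notation:*

- $\Pi$ is the projection onto $[0,1]$, and $\boldsymbol\Delta(n)$ is the probability simplex in $\mathbb R^n$.
- For a sequence $x_k$, we write $\Delta x_k=x_{k+1}-x_k$.
- Asymptotic notation refers to $\epsilon\downarrow0$. The positive constants $c,C$ do not depend on $\epsilon$ or on time, and may change from line to line.

## 2. Related Work and Contributions

The scheme of [1] generalizes a manager for CPU bandwidth [2] and uses derivative filters motivated by [3]. Its convergence proof appeals to two-timescale stochastic approximation [4, 5]. In that theory, for regular mean fields with a stable fast equilibrium, a vanishing ratio of step-sizes is enough. Quantitative results for constant steps are available for linear [6] and nonlinear [7] recursions, and a phase transition for convergence rates is proved in [8]. These results do not settle our question. The mean field in [1] is discontinuous where the denominator of the quotient vanishes, and every rest state of the fast update lies there.

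The closest earlier idea comes from photovoltaic control, where changing irradiance is known to mislead perturb-and-observe trackers. Femia, Petrone, Spagnuolo and Vitelli [9] require the perturbation to exceed a multiple of the square root of the irradiance change per sample. Our threshold has the same scaling. Their condition is a design rule near the maximum, under an external drift. Here the environment is constant, the manager generates the drift itself, and the failure occurs far from the maximum.

Our contributions are the following, under Assumptions 3.1 and 4.1 below.

1. **A lower bound on the separation** (Theorem 6.1). If the product of $\epsilon\mu^2$ and the filter gain is bounded, there is a smooth two-task instance that oscillates even without measurement noise. The oscillation is permanent for the safeguarded recursion. For the original recursion it lasts exponentially long in $\mu$, with high probability. Hence the hypotheses of [1, Theorem 6.1] do not imply convergence in the fraction-of-time sense used in its proof.

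2. **A matching convergence theorem** (Theorem 5.1). If $\epsilon\mu^2\to\infty$ and the noise is $o(\epsilon\mu)$, the safeguarded recursion converges to the fair and efficient set, for any fixed filter gain. The utilities need not be monotone in the resource, and their maximizers need not be unique.

3. **A lower bound for noise** (Proposition 7.1 and Corollary 7.1). For power-law parameters, the exponent in the noise condition cannot be improved, even for independent zero-mean noise.

## 3. Problem Formulation and Objective

### 3.1 Framework

Tasks $i=1,\dots,n$ share one resource according to $v\in\boldsymbol\Delta(n)$. Task $i$ has a weight $\lambda_i\in(0,1]$, an operation-level $s_i\in[0,1]$ and a utility $u_i(s_i,v_i)$. Demands are fixed and omitted from the notation.

**Assumption 3.1 (Utilities).** Each $u_i$ is $C^2$ on $[0,1]^2$, is concave in $s_i$, and satisfies $u_i\ge1$.

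This is the assumption of [1] with more smoothness.

### 3.2 Fairness and efficiency

Let $U_i(v_i)=\max_s u_i(s,v_i)$. The fairness measure of [1] and the efficiency loss are
$$\Phi_i(s,v)=\frac{\lambda_i}{u_i(s_i,v_i)}-v_i\sum_j\frac{\lambda_j}{u_j(s_j,v_j)},\qquad \ell_i=U_i(v_i)-u_i(s_i,v_i).$$
A pair $(s,v)$ is *fair and efficient* if all $\Phi_i$ and $\ell_i$ vanish. Denote the set of these pairs by $\mathcal A$. Let $\Phi^*(v)$ be $\Phi$ with each $u_j$ replaced by $U_j$. The limiting equation of [1] is $\dot v=\Phi^*(v)$.

### 3.3 Objective

We use the fraction-of-time notion for constant step-sizes from [5, Chapter 8], on which the proof in [1] relies.

**Definition 3.1 (Convergence).** A family of processes $(s(k),v(k))$ indexed by $\epsilon$ *converges* if, for every $\delta>0$,
$$\lim_{T\to\infty}\ \limsup_{\epsilon\downarrow0}\ \sup_{N\ge T/\epsilon}\ \frac1N\sum_{k<N}\mathbb P\big[\operatorname{dist}\big((s(k),v(k)),\mathcal A\big)>\delta\big]=0.$$

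Our objective is to find the functions $\mu(\epsilon)$ for which convergence holds on all instances.

## 4. Learning Dynamics

### 4.1 Update recursion

Let $\gamma>0$ be the filter gain, and put
$$h=\epsilon\mu,\qquad \kappa=\gamma h,\qquad \Gamma=\gamma\epsilon\mu^2=\kappa h/\epsilon .$$
The manager measures $\tilde u_i(k)=u_i(s_i(k),v_i(k))+\eta_i(k)$. With all right-hand sides evaluated at time $k$, the recursion of [1] is
$$
\begin{aligned}
v_i(k+1)&=v_i+\epsilon F_i, & F_i&=\lambda_i/\tilde u_i-v_i\textstyle\sum_j\lambda_j/\tilde u_j,\\
s_i(k+1)&=\Pi\big[s_i+h(G_i+\zeta_i)\big], & G_i&=\tanh\frac{\tilde u_i-\rho_i}{s_i-\sigma_i},\\
\rho_i(k+1)&=\rho_i+\kappa(\tilde u_i-\rho_i),\qquad & \sigma_i(k+1)&=\sigma_i+\kappa(s_i-\sigma_i).
\end{aligned}\tag{1}
$$

**Assumption 4.1 (Parameters).** We have $\mu\to\infty$, $h\to0$ and $\kappa<1$. The noise satisfies $|\eta_i(k)|\le\bar\eta\le1/2$. The dithers $\zeta_i(k)$ are uniform on $[-\bar\zeta,\bar\zeta]$ for a fixed $\bar\zeta\in(0,1/4]$. They are independent of each other and of the history up to time $k$, which includes $\eta(k)$. Initially $\sigma_i\in[0,1]$, and $\rho_i$ is bounded independently of $\epsilon$.

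For $\epsilon\le1/(2n)$, the resource update preserves $\boldsymbol\Delta(n)$.

### 4.2 Vanishing denominators and endpoints

Formula (1) leaves $G_i$ undefined when $s_i=\sigma_i$. By an *inward step* we mean the choice $G_i=1$ if $s_i\le1/2$, and $G_i=-1$ otherwise. We consider two versions.

- The **plain** recursion takes an inward step only when $s_i=\sigma_i$. For this version put $\iota=0$.
- The **guarded** recursion takes an inward step when $s_i\in\{0,1\}$ or $|s_i-\sigma_i|\le\iota$, where $\iota=h/\sqrt\mu$.

We always take $\mu\ge4$, so that $\iota\le h/2$.

Some safeguard is needed for convergence from all initial states. Consider two tasks with unit weights, no noise and the utility
$$u(s,v)=3+v-(s-\tfrac12)^2, \tag{2}$$
which is a case of the heating utility in [1]. Start the plain recursion at $v_i=\sigma_i=1/2$, $s_i=0$ and $\rho_i=u(0,1/2)-1$. The quotient equals $-2$ forever, so $s_i$ never leaves $0$. The guard removes this trap. It does not remove the obstruction studied below.

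### 4.3 The error of the quotient

When discussing one task, we drop its index and write time as a subscript. Define
$$e_k=s_k-\sigma_k,\qquad J_k=u(\sigma_k,v_k)-\rho_k,\qquad q_k=J_k+\eta_k .$$
Then
$$\Delta\sigma_k=\kappa e_k,\qquad e_{k+1}=(1-\kappa)e_k+\Delta s_k,\qquad |\Delta s_k|\le 5h/4 .$$
Let $a_k$ be the secant slope of $u(\cdot,v_k)$ between $\sigma_k$ and $s_k$, or the derivative if they coincide. Let $L\ge1$ be a bound on $|\partial_su|$.

**Lemma 4.1 (Decomposition).** For $e_k\ne0$, the quotient in (1) equals $p_k=a_k+q_k/e_k$. Moreover,
$$J_{k+1}=(1-\kappa)J_k+b_k+b_k'-\kappa\eta_k, \tag{3}$$
where
$$
\begin{aligned}
b_k&=u(\sigma_{k+1},v_{k+1})-u(\sigma_{k+1},v_k),\\
b_k'&=u(\sigma_{k+1},v_k)-(1-\kappa)u(\sigma_k,v_k)-\kappa u(s_k,v_k).
\end{aligned}
$$
These terms satisfy $|b_k|\le C\epsilon$ and $0\le b_k'\le C\kappa e_k^2$.

**Proof.** The identities follow by substitution in (1). The bound on $b_k$ holds because $F_i$ is bounded. Since $\sigma_{k+1}=(1-\kappa)\sigma_k+\kappa s_k$, concavity and Taylor's formula give the bounds on $b_k'$. $\square$

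Since $\tanh(1/2)-1/4>1/5$, both versions satisfy
$$|e_k|>\iota,\quad s_k<1,\quad p_k\ge\tfrac12\quad\Longrightarrow\quad s_{k+1}\ge\min\{1,\,s_k+h/5\}. \tag{4}$$
The reflection $s\mapsto1-s$ changes the signs of $e$ and $a$ and preserves $q$. It preserves the recursion, apart from the choice of inward step at $s=1/2$, which we never use. Each one-sided statement below therefore has a *mirror image*.

### 4.4 Locking

**Lemma 4.2 (Barrier).** Let $B\ge2h$. Suppose that one of the following holds throughout a time interval:

- (a) $q_k\le-(L+1)B$;
- (b) $a_k\ge1/2$ and $q_k\le0$.

Then the inequality $e_k\ge-2h$, once true, remains true in that interval. If $e_k\ge-B$, it becomes true within $\lceil5/h\rceil$ steps.

**Proof.** If $e_k\ge-\iota$, then $e_{k+1}\ge-\iota-5h/4\ge-2h$. If $-B\le e_k<-\iota$, either hypothesis gives $p_k\ge1/2$. Also $s_k<1$ and $\sigma_{k+1}\le\sigma_k$, so (4) gives $e_{k+1}\ge\min\{0,e_k+h/5\}$. $\square$

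By part (a) and its mirror image, the condition $|e_k|\le2h$ persists while $q_k\le-2(L+1)h$, whatever the slope of the utility. We then call the task *locked*. For a locked task, $|\Delta\sigma_k|\le2\kappa h=2\Gamma\epsilon$. This already occurs for the heating utility.

**Proposition 4.1 (Loss of tracking).** Consider two tasks with unit weights and utility (2). Let $\Gamma\le1/120$, $h\le1/20$ and $\bar\eta\le h/2$. Suppose that $v_1(0)=0.9$, $\sigma_1(0)=s_1(0)$ and $\rho_1(0)\ge u(s_1(0),0.9)+5h$. Then, in both versions and for every $s_1(0)$,
$$|s_1(k)-s_1(0)|\le2h+\Gamma\qquad\text{for all }k\le0.4/\epsilon .$$

**Proof.** Measurements lie in $[2.7,4.1]$, so $|F_1|\le1/2$ and $v_1\ge0.7$ during this period. Hence $F_1\le0.3/2.7-0.7/4.1<-1/20$.

Suppose that $|e_k|\le2h$ and $J_k\le-5h$ for task 1, as is true initially. Lemma 4.2(a) and its mirror image, with $L=1$, give $|e_{k+1}|\le2h$. By (3),
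$$J_{k+1}\le-5h+6\kappa h-\epsilon/20\le-5h .$$
The task thus stays locked, and summing $|\Delta\sigma_k|\le2\Gamma\epsilon$ gives the claim. $\square$

## 5. Convergence above the Threshold

In this section the recursion is guarded, $\gamma$ is fixed, $\epsilon\mu^2\to\infty$ and $\bar\eta=o(h)$. Thus $\epsilon=o(h^2)$ and $1/\mu=o(h)$. All statements concern sufficiently small $\epsilon$.

Let $k_0=\lceil2\kappa^{-1}\log(1/h)\rceil$, so that $(1-\kappa)^{k_0}\le h^2$. Iterate (3) over $k_0$ steps. With $\omega=C(1/\mu+\bar\eta+h^2)=o(h)$, we obtain for all $k\ge k_0$
$$J_k,\,q_k\ \in\ \Big[-\omega,\ \ \omega+C\max_{k-k_0\le j<k}e_j^2\Big]. \tag{5}$$

### 5.1 Operation-level properties

Put $r_k=u(s_k,v_k)-\rho_k$. We first show that $r_k$ is small on average. We then show that an inefficient task is likely to move, which makes $r_k$ large.

**Lemma 5.1 (Small average residual).** For $N\ge1/\epsilon$, we have $\sum_{k<N}\mathbb E|r_k|\le CN\sqrt h$.

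**Proof.** Let $g_k=\partial_su(s_k,v_k)$. Taylor's formula gives
$$\Delta r_k=-\kappa r_k+g_k\Delta s_k+O(h^2)=O(h). \tag{6}$$

Suppose that $k\ge k_0$ and $r_k\le-(2L+1)h$. Concavity and (5) give $r_k\ge g_ke_k-\omega$, so $g_ke_k\le-2Lh$. By reflection we may assume that $g_k>0$ and $e_k\le-2h$. Then $s_k\le1-2h$. The numerator and denominator of the quotient are both negative, so $G_k\ge0$; this also holds if $s_k=0$. Therefore $\Delta s_k\ge h\zeta_k$, and $g_k\Delta s_k$ has nonnegative conditional mean.

Let $x_k=\max\{-r_k,0\}$. We have $x_{k+1}^2\le x_k^2-2x_k\Delta r_k+(\Delta r_k)^2$. Use the previous paragraph when $x_k\ge(2L+1)h$, and the bound $|x_kg_k\Delta s_k|\le Ch^2$ otherwise. This yields
$$\mathbb Ex_{k+1}^2\le(1-2\kappa)\mathbb Ex_k^2+Ch^2\qquad(k\ge k_0).$$
Since $Nh^2\ge1$, summation gives $\sum_{k_0\le k<N}\mathbb Ex_k^2\le CNh$. By the Cauchy–Schwarz inequality and $k_0\le N\sqrt h$, we get $\sum_{k<N}\mathbb Ex_k\le CN\sqrt h$.

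Finally, $\kappa\sum_{k<N}(r_k+\eta_k)=\rho_N-\rho_0$ is bounded, so $\sum_{k<N}r_k\le CNh$. The claim follows from $|r_k|=r_k+2x_k$. $\square$

**Lemma 5.2 (Escape).** Let $R=h^{1/5}$ and $H=8k_0$. For every $\delta>0$ there is $\pi_\delta>0$, independent of $\epsilon$, with the following property. If the loss at a time $k\ge k_0$ is at least $\delta$, then with conditional probability at least $\pi_\delta$ there is $j\in[k,k+H]$ such that
$$|u(s_j,v_j)-u(s_k,v_k)|\ge\delta R/3 .$$

**Proof.** By reflection, assume that a maximizer lies to the right of $s_k$. Concavity gives $g_k\ge\delta$ and $s_k\le1-\delta/L$. During the window $[k,k+H]$ the resource changes by at most $C\epsilon H=o(R)$. Hence $\partial_su\ge\delta/2$ within distance $2R$ of $s_k$ throughout the window.

Let $\tau$ be the first time $j\ge k$ with $|s_j-s_k|>R$. It suffices to bound $\mathbb P[\tau\le k+H]$ from below.

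Put $\theta=\tanh(\delta/4)$. At times $j$ in the window with $k+k_0\le j<\tau$, we have $|e_j|\le3R$ and $a_j\ge\delta/2$, and the projection at $1$ is inactive. Therefore
$$|\Delta e_j|\le2h,\qquad \Delta e_j\ge h(G_j+\zeta_j-\theta/4). \tag{7}$$
At these times,
$$G_j\ge\theta\quad\text{if }s_j=0,\text{ or if }|e_j|>\iota\text{ and }q_j/e_j\ge-\delta/4. \tag{8}$$

*Step 1: the error term decays.* Let $t$ be the first time $j\ge k+k_0$ at which one of the following holds:

- $j\ge\tau$;
- $e_j\ge h$;
- $|e_j|\le h$ and $J_j\le\omega+h^{4/3}$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every sum of $l$ consecutive dithers in the window is at least $-\theta l/4-h^{-1/4}$. We claim that $t\le k+7k_0$ on this event.

Suppose not, and consider times up to $k+7k_0$. By (7), any $l$ consecutive steps with $G_j\ge\theta$ change $e$ by at least $\theta hl/2-h^{3/4}$. Since $hk_0\to\infty$, such a run has fewer than $k_0$ steps.

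Assume that $|e_j|\le R_1$ from some time $m\ge k+k_0$ onwards. By (5) and (8), from time $m+k_0$ onwards we have $G_j\ge\theta$ whenever $e_j<-R_2$, where
$$R_2=(4/\delta)(CR_1^2+\omega)+\iota .$$
Thus $e_j\ge-R_2$ at some time in $[m+k_0,m+2k_0]$. Afterwards $e_j\ge-R_2-2h-h^{3/4}$. Since also $e_j<h$, we get $|e_j|\le C(R_1^2+h^{3/4})$ from time $m+2k_0$ onwards.

Starting with $R_1=3R$, this gives $|e_j|\le Ch^{2/5}$ from time $k+3k_0$, and then $|e_j|\le Ch^{3/4}$ from time $k+5k_0$. From time $k+6k_0$, (5) gives $J_j\le\omega+h^{4/3}$, and the corresponding $R_2$ is at most $h$. So $|e_j|\le h$ at some time in $[k+6k_0,k+7k_0]$, a contradiction.

*Step 2: the task moves uphill.* Condition on the history at time $t$, where $t\le k+7k_0$ and $t<\tau$. Let $E$ be the event that
$$\zeta_t+\dots+\zeta_{t+m-1}\ge-\theta m/4\qquad\text{for all }m\ge1 .$$
A random walk with positive drift stays nonnegative with positive probability. Hence $E$ has a positive probability that depends only on $\theta$ and $\bar\zeta$.

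If $e_t\ge h$, then (5), (7) and (8) show by induction that, on $E$, we have $e_{t+m}\ge h+\theta hm/2$ until time $\tau$.

Otherwise $|e_t|\le h$ and $|J_t|=o(h)$. Put $m_0=\lceil8/\theta\rceil$. By (3), $|q_{t+m}|=o(h)$ for $m\le m_0$. So there is a deterministic $\omega'=o(h)$ such that $G_{t+m}\ge\theta$ unless $0<s_{t+m}<1$ and $|e_{t+m}|\le\omega'$.

Given the history at time $j$, the value $\sigma_{j+1}$ is known, and the law of $s_{j+1}$ on $(0,1)$ has density at most $1/(2h\bar\zeta)$. The probability of an exception for some $1\le m\le m_0$ is therefore $o(1)$. On $E$, and without exceptions, (7) gives
$$e_{t+m}\ge-3h+\theta hm/2 .$$
This is at least $h$ for $m\ge m_0$, so the induction continues until time $\tau$.

In both cases $\tau\le t+k_0$, because $|e_j|\le3R$ before $\tau$. We may take $\pi_\delta=\mathbb P[E]/2$. $\square$

### 5.2 Global convergence

**Theorem 5.1 (Convergence).** Let Assumptions 3.1 and 4.1 hold, with $\gamma$ fixed, $\epsilon\mu^2\to\infty$ and $\bar\eta=o(\epsilon\mu)$. Then the guarded recursion converges from every initial state.

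**Proof.** Fix a task and $\delta>0$, and put $X_k=\kappa\sum_{j=k}^{k+H}|r_j|$. The sequence $r_j$ is bounded and has increments $O(h)$, while $hH\to\infty$. Summing around its largest absolute value in the window gives $\max_{k\le j\le k+H}r_j^2\le CX_k$. Also,
$$u(s_j,v_j)-u(s_k,v_k)=r_j-r_k+\kappa\sum_{l=k}^{j-1}(r_l+\eta_l),$$
and $\kappa H\bar\eta=o(R)$. The event of Lemma 5.2 therefore implies $X_k\ge cR^2$.

It follows that $\mathbb P[\ell(k)\ge\delta]\le Ch^{-2/5}\mathbb EX_k$ for $k\ge k_0$. By Lemma 5.1, uniformly in $N\ge1/\epsilon$,
$$\frac1N\sum_{k<N}\mathbb P[\ell(k)\ge\delta]\le\frac{k_0}N+Ch^{1/10}\log(1/h)\longrightarrow0 . \tag{9}$$
Thus the expected average loss of each task tends to zero.

For the resources, $v_i(k+1)\ge(1-2n\epsilon)v_i(k)+c\epsilon$. All shares are therefore bounded away from zero for $k\ge1/\epsilon$. Put $f_i=\lambda_i/(v_iU_i(v_i))$ and $W=\sum_jv_jf_j$. Then $\Phi_i^*=v_i(f_i-W)$ is a replicator field, and we use its standard potential (cf. [10]),
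$$P(v)=\sum_i\int_1^{v_i}\frac{\lambda_i\,dx}{xU_i(x)} .$$
It satisfies
$$\nabla P\cdot\Phi^*=\sum_iv_i(f_i-W)^2\ge|\Phi^*|^2 .$$
Each $U_i$ is Lipschitz, so $\nabla P$ is Lipschitz where the shares are bounded away from zero. Also $|F-\Phi^*|\le C(\bar\eta+\sum_i\ell_i)$. Hence, for $k\ge1/\epsilon$,
$$P(v(k+1))-P(v(k))\ge\epsilon|\Phi^*(v(k))|^2-C\epsilon\Big(\epsilon+\bar\eta+\sum_i\ell_i(k)\Big).$$
Sum this inequality and use (9). For $N\ge T/\epsilon$ and $T\ge1$, the expected average of $|\Phi^*|^2+\sum_i\ell_i$ is at most $C/T+o(1)$. This function is continuous on a compact set and vanishes exactly on $\mathcal A$. Markov's inequality completes the proof. $\square$

## 6. Oscillation at and below the Threshold

In this section we assume that $\Gamma\le M$ for a constant $M$, along a sequence $\epsilon\downarrow0$, and that $\bar\eta\le\epsilon$. Exact measurements are included. The gain $\gamma$ may depend on $\epsilon$, provided that it is bounded away from zero.

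### 6.1 The example

We make no attempt to optimize the constants. Put
$$w=10^{-11},\qquad K=400+10^5M/w,\qquad \psi(z)=\frac{2z}{1+z^2}.$$
Let $\phi:\mathbb R\to[0,1/10]$ be a smooth even function with $|\phi'|\le1/10$ that vanishes exactly when $1/2\le|z|\le2$. Take two tasks with unit weights and the same utility
$$u(s,v)=3+s+(2s-1)\psi(z)+s(1-s)\phi(z),\qquad z=K(v-\tfrac12). \tag{10}$$

**Proposition 6.1 (Stable limiting equation).** This instance satisfies Assumption 3.1. The maximizer of $u(\cdot,v)$ is unique and Lipschitz in $v$. The set $\mathcal A$ is the single point $s=(1,1)$, $v=(1/2,1/2)$, and this $v$ is globally exponentially stable for $\dot v=\Phi^*(v)$.

**Proof.** The function $u$ is smooth, concave in $s$, and takes values in $[2,5.025]$. Near each $z$, either $u$ is strongly concave in $s$, or $\partial_su$ is bounded away from zero. Indeed, $\phi(z)=0$ implies $|\psi(z)|\ge4/5$. This proves the claim about the maximizer, which equals $1$ at $z=0$.

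For $v\ge1/2$ we have $u(\max\{s,1-s\},v)\ge u(s,1-v)$, so $U(v)\ge U(1-v)$. Hence, for $v_1\ge1/2$,
$$\Phi_1^*=\frac{1-v_1}{U(v_1)}-\frac{v_1}{U(1-v_1)}\le-\frac{v_1-1/2}{3}.$$
The other half of the simplex is symmetric. $\square$

From now on, $z=K(v_1-1/2)$. Put
$$\nu=K\epsilon,\qquad Q=3\nu/\kappa=3Kh/\Gamma .$$
Then $|\Delta z|\le\nu$ and $Q\ge h$. Moreover, $\kappa$, $Q$ and $\nu/h$ tend to zero.

Call a period *short* if it has $o(1/\nu)$ steps. During a short period, $z$ changes by $o(1)$. Periods of $O(1/h)$, $O(1/\kappa)$ or $O(\mu)$ steps are short.

### 6.2 Release from a lock

We say that a task is *launched* when $e_k>4Q$.

**Lemma 6.1 (Uphill motion).** Suppose that $a_k\ge3/4$ and $|q_k|\le Q$ throughout a time interval. For small $\epsilon$, the following hold in that interval.

1. The inequality $e_k\ge-6Q$, once true, remains true.
2. A launched task reaches $s=1$ within $\lceil5/h\rceil$ steps.
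3. If $s_t=1$, then $s_k\ge1-12Q-18\nu(k-t)$ for $k\ge t$.

**Proof.** If $|e_k|>4Q$, then $p_k\ge1/2$.

For (1), if $e_k<-4Q$, then (4) gives $e_{k+1}\ge e_k$. Otherwise $e_{k+1}\ge-4Q-5h/4\ge-6Q$.

For (2), if $e_k>4Q$ and $s_k<1$, then either $s_{k+1}=1$ or $\Delta s_k\ge h/5$. In the latter case $e_{k+1}>4Q$, because $4\kappa Q=12\nu\le h/5$.

For (3), note that $e_t\ge0$, so (1) applies. Let $y_k=\max\{\sigma_k,s_k-4Q\}$. If $e_k>4Q$, then $s_{k+1}\ge\min\{s_k,1-2h\}$, and so $y_{k+1}\ge\min\{y_k,1-6Q\}$. Otherwise $y_k=\sigma_k$ and $y_{k+1}\ge y_k-6\kappa Q$. Thus $y_k\ge1-6Q-18\nu(k-t)$, and $s_k\ge y_k-6Q$. $\square$

**Lemma 6.2 (Release).** In the setting of Lemma 6.1, suppose also that $|\Delta q_k|\le6\nu$ and that $s_k<1/2$ until the task is launched. Suppose that initially $q\le-10h$ and $e\ge-2h$. If $q$ becomes positive, then the task is launched at most a short time later.

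For the guarded recursion this holds for every dither sequence. For the plain recursion it fails with conditional probability at most $e^{-c\mu}$.

**Proof.** Let $\chi=\iota$ in the guarded case and $\chi=\bar\zeta h/18$ in the plain case. In both cases $\chi\le h$ and $\chi/\nu\to\infty$. We consider only times before the launch.

Let $t$ be the first time with $q_t\ge-\chi/8$. For the next $m_1=\lfloor\chi/(48\nu)\rfloor-1$ steps, we have $-\chi/4\le q\le0$. Lemma 4.2(b) gives $e\ge-2h$ up to time $t+m_1$.

Call a step *upward* if $\Delta s\ge h/5$. Such a step raises $e$ by at least $h/5-4\kappa Q\ge h/6$. Thus 18 consecutive upward steps in $[t,t+m_1]$ give $e\ge h\ge4|q|$. From then on, every step is upward by (4), since $e$ grows by at least $h/6$ per step and $4|q|$ by at most $24\nu$. The launch follows within a short time.

In the guarded case, every step in $[t,t+m_1]$ is upward. Either it is an inward step, or $|e|>\iota$ and $p\ge1/2$.

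In the plain case, a step in this interval is upward unless $0<e\le\chi$. Indeed, $e<0$ gives $p\ge a$, while $e=0$ gives an inward step and $e>\chi$ gives $p\ge1/2$. An exception requires $s\in(\sigma,\sigma+\chi]$ and $s<1$. Given the preceding history, it has probability at most $\chi/(2h\bar\zeta)=1/36$. Each successive block of 18 steps after $t$ is therefore free of exceptions with conditional probability at least $1/2$. There are at least $c\mu$ such blocks. $\square$

### 6.3 Persistent oscillation

**Theorem 6.1 (Oscillation).** Let Assumption 4.1 hold, with $\gamma\epsilon\mu^2\le M$, $\bar\eta\le\epsilon$ and $\gamma$ bounded away from zero. Start the instance (10) at
$$v_1=\tfrac12-\tfrac{0.9}K,\qquad s=\sigma=(0,1),\qquad \rho_i=u(s_i,v_i).$$
For all sufficiently small $\epsilon$, every trajectory of the guarded recursion has the following properties.

1. The distance from $(s(k),v(k))$ to $\mathcal A$ is at least $1/(2K)$ for every $k$.
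2. For every $N$, we have $|\Phi_1(s(k),v(k))|\ge1/200$ at all but a fraction $6K/\mu$ of the times $k<N$.
3. Time splits into half-cycles of between $1/\nu$ and $401/\nu$ steps. In each, both operation-levels cross between $[0,1/20]$ and $[19/20,1]$.

For the plain recursion, these properties hold up to time $e^{c\mu}/\epsilon$ with probability at least $1-e^{-c\mu}$. In particular, neither version converges.

**Proof.** Reflect task 2: put $\hat s_1=s_1$ and $\hat s_2=1-s_2$, and define $\hat\sigma_i,\hat e_i,\hat a_i$ accordingly. We apply the preceding lemmas in these coordinates, with $L=4$. We begin with three estimates.

*Slopes.* Where $\phi(z)=0$, we have $\hat a_1=2\psi(z)+1$ and $\hat a_2=2\psi(z)-1$. Since $\psi\ge7/8$ on $[0.6,1.4]$,
$$\hat a_i\ge\tfrac34\ \text{ for } z\in[0.6,1.4],\qquad \hat a_i\le-\tfrac34\ \text{ for } z\in[-1.4,-0.6]. \tag{11}$$

*Resource motion.* We have
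$$u_2-u_1=1-(2\psi+1)\hat s_1+(2\psi-1)\hat s_2+\big[\hat s_2(1-\hat s_2)-\hat s_1(1-\hat s_1)\big]\phi,$$
$$F_1=\frac{\frac12(\tilde u_2-\tilde u_1)-\frac zK(\tilde u_1+\tilde u_2)}{\tilde u_1\tilde u_2}.$$
If $|z|\le2$ and $|u_2-u_1|\ge1/2$, then $F_1$ has the sign of $u_2-u_1$ and $|F_1|\ge1/200$. The same holds for $\Phi_1$. Consequently,
$$
\begin{aligned}
\Delta z&\ge\nu/200 &&\text{if } |z|\le2 \text{ and } \hat s_1,\hat s_2\le1/20,\\
\Delta z&\ge\nu/200 &&\text{if } z\in[0.6,1.4] \text{ and } \hat s_1\le1/20,\\
\Delta z&\le-\nu/200 &&\text{if } z\in[0.6,1.4] \text{ and } \hat s_1\ge19/20 .
\end{aligned}\tag{12}
$$

*Error terms.* For either task,
$$b_k=(2\hat\sigma_{k+1}-1)\Delta\psi+\hat\sigma_{k+1}(1-\hat\sigma_{k+1})\Delta\phi,\qquad b_k'=\kappa(1-\kappa)\phi\, e_k^2 .$$
Since $|\psi'|\le2$, we have $|b_k|\le2\nu$. The induction below maintains $|e_k|\le2h$ whenever $\phi(z)\ne0$. Thus $b_k'\le\kappa h^2=o(\nu)$. By (3), the bound $|J|\le5\nu/(2\kappa)$ persists from time $0$, and so
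$$|q|\le Q,\qquad |\Delta q|\le6\nu .$$

Put $\theta_0=w/2000$. Consider a step with $\hat\sigma_{k+1}\le1/4$ and $|\Delta z|\ge\nu/200$, along which $z$ stays in $[-2,2]$ at distance at least $w$ from $\pm1$. There $|\psi'|\ge w/5$, while $\psi'\ge1/4$ on $[-0.8,0.8]$. This gives the first of the following two facts. The second follows by iterating (3).

- **(E1)** For such a step, $b_k+b_k'$ has the sign of $-\Delta\psi$ and magnitude at least $\theta_0\nu$. If the step lies in $[-0.8,0.8]$, the magnitude is at least $\nu/2500$.
- **(E2)** Let $\theta>0$ be constant. If $b_k+b_k'\le-\theta\nu$ throughout a period, then $q\le-\theta\nu/(2\kappa)$ after its first $O(1/\kappa)$ steps. The same holds with the signs reversed.

Our choice of $K$ ensures that $\theta_0\nu/(2\kappa)\ge10h$.

Let $\delta_0=10^{-6}$. Call a state *ready* if
$$z\in[-1+w,-0.9],\qquad \hat\sigma_i\le\delta_0,\qquad \hat e_i\le6Q\qquad(i=1,2).$$
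The initial state is ready. We show that a ready state leads to a state that is ready once the tasks are exchanged.

*Step 1: both tasks lock.* By (11) and the mirror image of Lemma 6.1(1), we have $\hat e_i\le6Q$ during any short initial period. In such a period $\hat\sigma_i$ rises by $o(1)$, so $\hat s_i\le1/20$ and $z$ increases by (12). By (E1) and (E2), $q_i\le-10h$ after a short time. After a further short time, the mirror image of Lemma 4.2(b), with $B=1$, gives $\hat e_i\le2h$.

Let $t_1$ be the first time with $z\ge1-2w$. Up to $t_1$, the inequalities
$$q_i\le-10h,\qquad \hat e_i\le2h,\qquad \hat\sigma_i\le2\delta_0 \tag{13}$$
persist together. Indeed, they imply $\Delta z\ge\nu/200$, so $t_1$ is reached within $400/\nu$ steps of the ready state. Facts (E1) and (E2) preserve the first inequality. The mirror image of Lemma 4.2(a) preserves the second. The third persists because the further rise of $\hat\sigma_i$ is at most
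$$2\kappa h\cdot400/\nu=800\Gamma/K\le w .$$

To complete this induction, we must show that $\hat e_i\ge-2h$ before $z$ reaches $-1/2$, where $\phi$ becomes positive. Put $B=\nu/(25000\kappa)\ge2h$. A short time after $z$ passes $-0.8$, (E1) and (E2) give $q_i\le-5B$.

If $\hat e_i<-B$ held for the next $\lceil0.1/\nu\rceil$ steps, then $\hat\sigma_i$ would fall by at least $4\delta_0$. This is impossible by (13). So $\hat e_i\ge-B$ at some time, and Lemma 4.2(a) gives $\hat e_i\ge-2h$ before $z=-0.6$. By the same lemma with $B=2h$, this persists up to $t_1$. Both tasks are therefore locked from $z=-0.6$ until $t_1$.

*Step 2: bounds near the turning point.* Consider the $\lfloor2000w/\nu\rfloor$ steps after $t_1$. Throughout this window $z\in[0.9,1.1]$, so Lemma 6.1 applies to both tasks and $\hat e_i\ge-6Q$.

A task that has not yet been launched satisfies
$$\hat\sigma_i\le2\delta_0+24000w,\qquad \hat s_i\le1/20 .$$
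Thus Lemma 6.2 also applies.

A launched task reaches $\hat s_i=1$ within a short time. For the rest of the window it satisfies
$$\hat s_i\ge1-12Q-36000w\ge1-\delta_0/2 .$$
After a further short time, it also satisfies $\hat\sigma_i\ge1-\delta_0$.

*Step 3: both tasks are released.* Until task 1 is launched, $z$ increases by (12). If $z$ passes $1+w$ before this launch, then $\Delta\psi<0$. By (E1) and (E2), $q_1$ becomes positive within a short time. Lemma 6.2 therefore shows that task 1 is launched with $z\in[1-2w,\,1+w+o(1)]$.

Within $\lceil5/h\rceil$ further steps, $\hat s_1=1$. From then on, $z$ decreases by (12), starting from at least $1-2w-o(1)$.

Suppose that task 2 has not been launched when this descent first satisfies $z\le1-2w$. Again $\Delta\psi<0$, so $q_2$ becomes positive and task 2 is launched within a short time.

Consequently, when the descent first satisfies $z\le1-3w$, both tasks have $\hat\sigma_i\ge1-\delta_0$ and $\hat e_i\ge-6Q$. By (12), this happens within $(1400w+o(1))/\nu$ steps of $t_1$, hence inside the window of Step 2. Exchanging the tasks sends $z$ to $-z$ and reflects both operation-levels. The resulting state is ready.

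*Step 4: conclusions.* Each half-cycle has between $1/\nu$ and $401/\nu$ steps, which proves (3). At all times, either $|z|\ge0.9$ or $\min\{s_1,s_2\}\le1/20$, which proves (1).

One of the cases of (12) applies at every time, except between the launch of task 1 and its arrival at $\hat s_1=1$. Each such period has at most $6/h$ steps and is preceded by at least $1/\nu$ steps of the same half-cycle. Since $\nu/h=K/\mu$, this proves (2).

Randomness enters only through Lemma 6.2, twice per half-cycle. At most $Ke^{c\mu}+1$ half-cycles begin by time $e^{c\mu}/\epsilon$. For a sufficiently small $c$, a union bound proves the claim for the plain recursion. $\square$

### 6.4 Discussion

Theorems 5.1 and 6.1 together give the exact threshold.

**Corollary 6.1 (Sharp separation).** Let Assumption 4.1 hold, with fixed $\gamma$ and exact measurements. The guarded recursion converges for all instances satisfying Assumption 3.1 and all initial states if and only if $\epsilon\mu^2\to\infty$.

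**Proof.** Sufficiency is Theorem 5.1. If the condition fails, then $\Gamma$ is bounded along a sequence $\epsilon\downarrow0$, and Theorem 6.1 applies along that sequence. $\square$

The oscillation starts from efficient operation-levels and exactly initialized filters. If $\epsilon\mu^2\to0$, a single instance works for every fixed gain. It also works for $\gamma\to\infty$, as long as $\Gamma$ stays below the chosen $M$. This covers the choice $\mu=\epsilon^{-1/20}$ made in [1].

## 7. Measurement Noise

Theorem 5.1 requires the noise to be small compared with one step $h$. Much larger noise can remove the influence of the utility altogether.

**Proposition 7.1 (Independence of the utility).** Let Assumptions 3.1 and 4.1 hold with fixed $\gamma$. Suppose that $A=\sqrt{\bar\eta/h}\to\infty$ and $\bar\eta\mu\to\infty$. Let the noise be independent of the past, equal to $\bar\eta$ with probability $1/4$ and to $-\bar\eta/3$ otherwise. Start with $s_1=\sigma_1=1/2$ and $\rho_1=u_1(s_1,v_1)$.

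Then, in either version, the law of $(s_1(k))_{k\le e^{A/4}}$ is within $o(1)$ in total variation of a law that does not depend on the utilities.

**Proof.** Define a comparison process $(s,\sigma)$ by replacing the hyperbolic tangent with $\operatorname{sign}(\eta_ke_k)$, and keeping the rule for inward steps. This process does not involve the utilities. While $|e_k|\ge2h$, it satisfies
$$|e_{k+1}|\le|e_k|+h\xi_k,\qquad \xi_k=\operatorname{sign}\eta_k+\zeta_k\operatorname{sign}e_k .$$
The conditional mean of $\xi_k$ is $-1/2$, and $|\xi_k|\le5/4$. By Hoeffding's lemma, the conditional mean of $e^{\xi_k/2}$ is at most $1$. Each excursion of $|e|$ above $2h$ starts below $4h$. By the supermartingale maximal inequality, it reaches $Ah$ with probability at most $e^{-(A-4)/2}$.

Let $Y_k=\kappa\sum_{j<k}(1-\kappa)^{k-1-j}\eta_j$. The squares of these weights sum to at most $\kappa$. Hoeffding's inequality gives
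$$\mathbb P\big[|Y_k|>\bar\eta/12\big]\le2e^{-c/\kappa}\le2e^{-cA^2}.$$

Run task 1 and the comparison process with the same noise. Suppose that they have agreed so far, with $|e|\le Ah$ and $|Y|\le\bar\eta/12$. Since $Ah=\bar\eta/A$, (3) gives
$$|\tilde u_k-\rho_k-\eta_k|=|a_ke_k+J_k|\le CAh+C/\mu+|Y_k|\le\bar\eta/6 .$$
Whenever the quotient is used, it therefore has the sign of $\eta_ke_k$ and magnitude at least $A/6$. The two values of $G$ differ by at most $2e^{-A/3}$. The uniform dithers can then be coupled so that the next states differ with probability at most $e^{-A/3}/\bar\zeta$. A union bound over $e^{A/4}$ steps completes the proof. $\square$

**Corollary 7.1 (Critical exponents).** Fix $\gamma$, and let $\mu=\epsilon^{-\alpha}$ and $\bar\eta=\epsilon^\beta/2$, where $0<\alpha<1$ and $\beta\ge0$. Under Assumptions 3.1 and 4.1, the guarded recursion always converges if $\alpha>1/2$ and $\beta>1-\alpha$. If $\alpha\le1/2$ or $\beta<1-\alpha$, it fails to converge for some two-task instance, initial state and zero-mean noise.

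**Proof.** The first claim is Theorem 5.1. The case $\alpha\le1/2$ is Theorem 6.1 with zero noise.

If $\alpha>1/2$ and $\beta<1-\alpha$, then Proposition 7.1 applies and covers $\epsilon^{-2}$ steps. Apply it to the utilities $3+v-(s-d)^2$ with $d=1/4$ and with $d=3/4$. The two laws of $s_1$ differ by $o(1)$. They cannot both spend almost all of the time within $1/5$ of their respective maximizers. $\square$

## 8. Conclusions and Future Work

For $C^2$ utilities that are concave in the operation-level, with a fixed gain and exact measurements, the guarded version of the scheme in [1] converges on all instances precisely when $\mu$ grows faster than $\epsilon^{-1/2}$. With less separation, the resource update can lock the operation-levels and sustain an oscillation that the limiting equation does not predict.

Several questions remain. The oscillating example is not monotone in the resource, and for monotone utilities without noise we have shown only a temporary lock. For the plain recursion, we make no claim beyond the exponential horizon of Theorem 6.1. The borderline noise exponent $\beta=1-\alpha$ is open, as is the threshold for utilities that are merely continuous in the resource.
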